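# Geodesically convex regularization of M-estimators of scatter with a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesically convex penalties make regularized M-estimators of scatter unique for every sample. The $\ell_1$-penalty of the graphical lasso is not geodesically convex, and the shrinkage penalties used in its place are inconsistent when the sample size $n$ is much smaller than the dimension $p$. In this paper, we show that geodesic convexity and sparsity are compatible. We use as penalty the geodesically convex envelope of an $\ell_1$-plus-trace penalty. The estimator is unique for every sample. For elliptical data with a well-conditioned sparse precision matrix of unknown pattern, it is consistent in normalized Frobenius norm whenever $\ln p=o(n)$, with no moment conditions and with any vanishing fraction of arbitrary outliers. Its squared error per coordinate is of order $\{\ln(np)/n\}^{\theta}$, where $\theta>0$ tends to the graphical lasso exponent 1 as the model class shrinks to the identity. The main tool is a dimension-free theorem stating that iterated geometric means of sparse matrices remain approximately sparse. We also give two explicit regularizers for which each reweighting step is a convex program of polynomial size. One gives the parametric rate, up to logarithms, for banded precision matrices. The other reaches any fixed accuracy for unknown patterns from a polylogarithmic number of samples.

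## I. Introduction

Beamforming, adaptive detection and graphical modeling all require an estimate of the precision matrix $K=\Sigma^{-1}$, often from heavy-tailed data and with insufficient sample support ($p>n$). For Gaussian data, the graphical lasso [6] exploits sparsity of $K$. With a bounded number of nonzero entries per row, its error $p^{-1}\|\hat K-K\|^2$ is of order $(\ln p)/n$ [7]. For heavy-tailed data one uses M-estimators of scatter [2], [3], whose cost functions are geodesically convex (g-convex) [4], [5] but not convex.

These two kinds of convexity do not combine. Ollila and Tyler [1] set the $\ell_1$-penalty aside because robust cost functions are not convex, and obtained uniqueness with the g-convex penalty $\mathrm{Tr}(K)$. Dümbgen and Tyler [9, Remark 4.6] showed that the $\ell_1$-penalty is not g-convex. Robust graphical lassos such as [8] therefore fall outside the theory.

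The g-convex penalties studied since then [9]–[12] act on eigenvalues or shrink towards a fixed target. With a unitarily invariant penalty, a unique minimizer is a multiple of the identity on the orthogonal complement of the sample. For $n=o(p)$, it is thus inconsistent even for the Toeplitz matrices simulated in [1], whose inverses are tridiagonal. Exact Kronecker structure and group symmetry are g-convex [4], [13]. Banded structure has been handled by relaxation [15] or by descent methods without a global guarantee [14].

In this paper, we show that a fixed g-convex penalty can exploit an unknown sparsity pattern. The difficulty is that a g-convex penalty which is small on the sparse matrices is also small on their whole geodesic convex hull. Geometric means create new nonzero entries, and the hull involves arbitrarily many of them. Nonpositive curvature alone gives no control: in a Hadamard space, three points can have a noncompact closed convex hull [18]. We control the hull by treating an iterated geometric mean as the effective conductivity of a laminated composite, and then using martingale inequalities.

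Two-step methods, which apply a sparse Gaussian procedure to a robust pilot matrix, already attain Gaussian rates [16], [17]. We do not improve on those rates. The question here is whether the penalized M-estimation problem itself can be g-convex for every sample and still be consistent for $p\gg n$. To our knowledge, no such penalty was known for unknown sparsity patterns.

Section II fixes the model. Section III defines the estimator and states the main theorem. Section IV derives it from a theorem on geometric means of sparse matrices. Section V gives the explicit regularizers. The longer proofs are in the Appendix.

*Notations:* $\mathcal H$ is the set of positive definite Hermitian $p\times p$ matrices, $p\ge2$, and $\mathcal H_1$ is its subset with determinant one. Inequalities between Hermitian matrices refer to the positive semidefinite order. We write $\|A\|$, $\|A\|_{\rm op}$, $\|A\|_1=\sum_{j,l}|A_{jl}|$ and $\|A\|_{\rm row}=\max_j\sum_l|A_{jl}|$ for the Frobenius, spectral, entrywise and row-sum norms. The matrix of absolute values of the entries is $|A|$. The constants $c,C>0$ may change from line to line. They depend only on the parameters $R$ and $\Psi$ introduced below.

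## II. Preliminaries

### A. M-estimators of scatter

We estimate scatter up to scale, and so work on $\mathcal H_1$. Given nonzero $z_1,\dots,z_n\in\mathbb C^p$, the M-estimation cost function is
$$\mathcal L(K)=\frac1n\sum_{i=1}^n\rho(z_i^HKz_i).$$

**Condition 1.** The function $\rho$ is continuously differentiable on $(0,\infty)$. The weight $u=\rho'$ is nonnegative and nonincreasing, and $\psi(t)=tu(t)$ is nondecreasing with $\psi\le\Psi p$.

This condition is assumed throughout. It covers Huber's and the $t$ M-estimators, and Tyler's M-estimator, for which $\rho(t)=p\ln t$ and $\Psi=1$.

### B. Elliptical distributions

Let $K_0=\Sigma_0^{-1}\in\mathcal H_1$ be the true precision matrix, and put
$$\lambda=\{\ln(np)/n\}^{1/2}.$$

**Condition 2.** The sample is obtained from the points $r_i\Sigma_0^{1/2}v_i$, $i=1,\dots,n$, by replacing at most $\varepsilon n$ of them with arbitrary nonzero vectors. The $v_i$ are i.i.d. uniform on the complex unit sphere. The $r_i>0$ are fixed and satisfy $n^{-1}\sum_i\psi(r_i^2)\ge p/\Psi$. Also, $\lambda\le1$.

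A centered elliptical sample has this form after conditioning on its radii. For Tyler's M-estimator, the requirement on the radii always holds. The replacements may depend on the whole sample. "With high probability" will mean with probability at least $1-1/(np)$.

Fix $R>1$ and define
$$\mathcal S_R=\{K\in\mathcal H_1:\ K\ge R^{-1}I,\ \|K\|_{\rm row}\le R\},\qquad \mathcal W=\{K\in\mathcal H_1:\ R^{-2}I\le K\le R^2I\}.$$
A matrix in $\mathcal H_1$ with at most $d$ nonzero entries per row lies in $\mathcal S_R$ for an $R$ that depends only on $d$ and its condition number.

Put $k=1-R^{-2}$. For $K\in\mathcal S_R$, the matrix $X=I-K/R$ satisfies
$$0\le X\le kI,\qquad \|X\|_{\rm row}\le2k, \tag{1}$$
because its $j$th absolute row sum is at most $2(1-K_{jj}/R)$.

### C. Geodesic convexity

The geodesic from $A$ to $B$ in $\mathcal H$ is $A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$, $0\le s\le1$. Its midpoint $A\#B$ is the geometric mean, which is continuous and monotone in both arguments [24]. A set is g-convex if it contains the geodesics between its points. A function is g-convex if it is convex along geodesics. For closed sets and lower semicontinuous (l.s.c.) functions, it suffices to check midpoints.

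The sets $\mathcal H_1$ and $\mathcal W$ are g-convex. So are the functions $\mathcal L$ and $\mathrm{Tr}(UK)$ for $U\ge0$, and $\mathrm{Tr}(K)$ is strictly g-convex [1], [9]. We also use the classical arithmetic–harmonic iteration
$$A_{t+1}=\tfrac12(A_t+B_t),\qquad B_{t+1}=2(A_t^{-1}+B_t^{-1})^{-1}. \tag{2}$$
Both sequences converge to $A_0\#B_0$. Simultaneous diagonalization by a congruence reduces this to the scalar case.

## III. Regularized M-estimators for sparse precision matrices

Call $\mathcal P:\mathcal H_1\to[0,\infty]$ a *regularizer* if it is l.s.c., g-convex, finite somewhere, and infinite outside $\mathcal W$. For $\alpha>0$, consider the penalized cost function
$$\mathcal L_\alpha(K)=\mathcal L(K)+\alpha\{\mathrm{Tr}(K)+\mathcal P(K)\}. \tag{3}$$

**Algorithm.** Start from any $K^{(0)}$ with $\mathcal P(K^{(0)})<\infty$, and iterate
$$S_t=\frac1n\sum_{i=1}^nu(z_i^HK^{(t)}z_i)z_iz_i^H,\qquad K^{(t+1)}=\arg\min_{K\in\mathcal H_1}\big[\mathrm{Tr}\{(S_t+\alpha I)K\}+\alpha\mathcal P(K)\big]. \tag{4}$$
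This is the reweighting algorithm studied in [12]. The next lemma follows the lines of [1], [12] and [25].

**Lemma 1.** *For every sample, (3) has a unique minimizer $\hat K$ and no other local minimizer. Moreover, $K^{(t)}\to\hat K$, and $\mathcal L_\alpha(K^{(t)})-\mathcal L_\alpha(\hat K)\le Cp/t$ for $t\ge1$.*

*Proof.* The objectives in (3) and (4) are l.s.c., strictly g-convex where finite, and infinite outside a compact set. This gives the first claim and shows that (4) is well defined.

By Condition 1, $\rho$ is concave and $\rho(e^y)$ is convex. Hence, for $x>0$,
$$0\le\rho(x)+u(x)(xe^y-x)-\rho(xe^y)\le\Psi p\,(e^y-1-y).$$
Up to an additive constant, the objective in (4) therefore majorizes $\mathcal L_\alpha$. At $K^{(t)}\#_s\hat K$, each quadratic form differs from its value at $K^{(t)}$ by a factor $e^y$ with $|y|\le4s\ln R$. The excess there is thus at most $Cps^2$.

The gaps $g_t=\mathcal L_\alpha(K^{(t)})-\mathcal L_\alpha(\hat K)$ then satisfy $g_{t+1}\le(1-s)g_t+Cps^2$ for all $s\in[0,1]$. Taking $s=2/(t+2)$ gives $g_t\le4Cp/(t+2)$ for $t\ge 1$ by induction. Compactness and uniqueness give convergence. ∎

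A bounded multiple of the trace does not make the $\ell_1$-penalty g-convex. Let $v=(0,1,\dots,1)^T/\sqrt{p-1}$ and $Y=e_1v^T+ve_1^T$. As $t\downarrow0$,
$$I\#(I+2tY)=I+tY-\tfrac12t^2(e_1e_1^T+vv^T)+O(t^3).$$
To second order, the $\ell_1$-norm at this midpoint exceeds its average at the endpoints by $t^2(p-4)/2$, while the trace is smaller by only $t^2$. So $\|K\|_1+\gamma\,\mathrm{Tr}(K)$ can be g-convex only if $\gamma\ge(p-4)/2$. We pass to an envelope instead.

**Definition 1.** For an integer $d\ge1$, let $f(K)=\|K\|_1+d\,\mathrm{Tr}(K)$. The penalty $\mathcal P_{R,d}$ is the largest l.s.c. g-convex function on $\mathcal H_1$ that is at most $f$ on $\mathcal S_R$.

This penalty depends neither on the data nor on the sparsity pattern. Our main result is the following.

**Theorem 1.** *The penalty $\mathcal P_{R,d}$ is a regularizer, so Lemma 1 applies. There are $\theta=\theta(R)\in(0,1)$, with $\theta(R)\to1$ as $R\downarrow1$, and $C_0=C_0(R,\Psi)$ such that the following hold with high probability whenever $K_0\in\mathcal S_R$ and Condition 2 is satisfied.*

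*a) For every $\alpha>0$,*
$$p^{-1}\|\hat K-K_0\|^2\le C(\lambda^\theta+d\alpha+\varepsilon).$$

*b) If $K_0$ has at most $d$ nonzero entries per row and $\alpha\ge C_0d\lambda^\theta$, then*
$$p^{-1}\|\hat K-K_0\|^2\le C(d^2\alpha^2+\varepsilon).$$

With $\alpha=C_0d\lambda^\theta$, part b) reads
$$\frac1p\|\hat K-K_0\|^2\le Cd^4\Big(\frac{\ln(np)}n\Big)^{\theta}+C\varepsilon .$$
For fixed $R$, $\Psi$ and $d$, the estimator is thus consistent whenever $\ln p=o(n)$ and $\varepsilon\to0$. This is the same range of dimensions as for the Gaussian graphical lasso. Since the spectra are bounded, the same bounds hold for $\hat K^{-1}-\Sigma_0$.

## IV. Sparsity and geodesic convexity

A *tree* is a map $\mathsf K:\{0,1\}^h\to\mathcal S_R$, which places a matrix at each leaf of a binary tree of depth $h$. Assign to each internal node the geometric mean of its two children, and let $G(\mathsf K)$ be the matrix at the root. For functions on the leaves, $\mathbb E$ denotes the uniform average.

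Trees can be deepened by repeating leaves, and two trees of equal depth can be joined. Hence
$$\mathcal P^\circ(K)=\inf\{\mathbb Ef(\mathsf K):\ G(\mathsf K)=K\} \tag{5}$$
is midpoint g-convex, and its l.s.c. hull is g-convex. It is at most $f$ on $\mathcal S_R$, and it dominates every g-convex function with that property. So $\mathcal P_{R,d}$ is the l.s.c. hull of $\mathcal P^\circ$. Since $R^{-1}I\le G(\mathsf K)\le RI$, it is a regularizer.

For a matrix-valued function $F$ on the leaves, with rows $F_{j\cdot}$, put
$$\|F\|_{(q)}^2=\mathbb E\sum_{j=1}^p\|F_{j\cdot}\|_q^2 .$$

**Theorem 2.** *There is $\theta=\theta(R)\in(0,1)$, with $\theta(R)\to1$ as $R\downarrow1$, for which the following holds. Let $\mathsf K$ be any tree, $K_0$ any Hermitian matrix and $\lambda$ any number in $(0,1]$. Then $Q=\mathbb E\mathsf K-G(\mathsf K)\ge0$, and there is $Q^+\ge Q$ with*
$$\mathrm{Tr}(Q^+-Q)+\lambda\|Q^+\|_1\le C\lambda^\theta\,\|\mathsf K-K_0\|_{(1)}^2 .$$

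The constant depends neither on $p$ nor on the depth of the tree. In particular, every matrix in the geodesic convex hull of $\mathcal S_R$ lies above a matrix of $\ell_1$-norm at most $Cp\lambda^{\theta-1}$, with a gap of at most $Cp\lambda^\theta$ in trace.

A one-sided approximation is enough, because $\mathcal L$ is monotone in $K$. The next lemma makes this precise.

**Lemma 2.** *Let $K_0\in\mathcal W$ and assume Condition 2. With high probability, for all $K\in\mathcal W$ and all Hermitian $D\le K-K_0$,*
$$\mathcal L(K)-\mathcal L(K_0)\ge c\|K-K_0\|^2-C\big\{\mathrm{Tr}(K-K_0-D)+\lambda\|D\|_1+\lambda^2+\varepsilon p\big\}.$$

Theorem 2 and Lemma 2 are proved in the Appendix.

*Proof of Theorem 1.* We work on the event of Lemma 2. Let $K=G(\mathsf K)$, $\Delta=\mathsf K-K_0$ and $\delta=\|K-K_0\|$. Then $\mathbb E\Delta=K-K_0+Q$. Taking $D=\mathbb E\Delta-Q^+$ gives $K-K_0-D=Q^+-Q\ge0$, and so
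$$\mathcal L(K)-\mathcal L(K_0)\ge c\delta^2-C\big\{\lambda^\theta\|\Delta\|_{(1)}^2+\lambda\|\mathbb E\Delta\|_1+\lambda^2+\varepsilon p\big\}. \tag{6}$$

a) The expression in braces is at most $Cp(\lambda^\theta+\varepsilon)$. By continuity, the resulting inequality holds wherever $\mathcal P_{R,d}$ is finite. Since $\mathcal L(\hat K)-\mathcal L(K_0)\le\alpha(d+2)Rp$, the claim follows.

b) Let $a$ be the average $\ell_1$-norm of the entries of $\mathsf K$ outside the support of $K_0$. Let $U=\mathrm{sgn}(K_0)+dI$, where $\mathrm{sgn}(x)=x/|x|$ acts entrywise and $\mathrm{sgn}(0)=0$. Diagonal dominance gives $2I\le U\le2dI$. Also, $f(K_0)=\mathrm{Tr}(UK_0)$ and $\mathbb Ef(\mathsf K)\ge a+\mathrm{Tr}(U\,\mathbb E\mathsf K)$. Hence
$$\Pi:=\mathrm{Tr}(K)+\mathbb Ef(\mathsf K)-\mathrm{Tr}(K_0)-f(K_0)\ge a+2\,\mathrm{Tr}(Q)-3d\sqrt p\,\delta. \tag{7}$$

The eigenvalues $\mu_j$ of $K^{-1}\mathsf K$ lie in $[R^{-2},R^2]$ and have product one. Thus
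$$\sum_j(\mu_j-1)=\sum_j(\mu_j-1-\ln\mu_j)\ge c\|\mathsf K-K\|^2 .$$
Averaging over the leaves gives $\mathbb E\|\mathsf K-K\|^2\le C\,\mathrm{Tr}(K^{-1}Q)\le C\,\mathrm{Tr}(Q)$. Splitting each row of $\Delta$ into its parts on and off the support of $K_0$, we get
$$\|\Delta\|_{(1)}^2\le2d\,\mathbb E\|\Delta\|^2+2Ra\le Cd\{\delta^2+\mathrm{Tr}(Q)+a\}.$$
Since $|Q_{jl}|\le(Q_{jj}+Q_{ll})/2$, we also have
$$\|\mathbb E\Delta\|_1\le a+\sqrt{dp}\,\delta+d\,\mathrm{Tr}(Q).$$

Now $\delta\le R\sqrt p$, so the first two terms in the braces of (6) total at most $Cd\lambda^\theta\{a+\mathrm{Tr}(Q)+\sqrt p\,\delta\}$. For $C_0\ge1$ large enough, (6) and (7) give
$$\mathcal L(K)-\mathcal L(K_0)+\alpha\Pi\ge c\delta^2-4d\alpha\sqrt p\,\delta-C(\lambda^2+\varepsilon p).$$
The right side is a continuous function of $K$ alone. By (5), we may therefore replace $\mathbb Ef(\mathsf K)$ by $\mathcal P_{R,d}(K)$ on the left. At $K=\hat K$ the left side is then nonpositive, since $\mathcal P_{R,d}(K_0)\le f(K_0)$. Solving for $\delta$ completes the proof. ∎

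## V. Explicit regularizers

We do not know how to evaluate $\mathcal P_{R,d}$ in polynomial time. This section gives regularizers for which (4) is an ordinary convex program. They rest on the following criterion.

**Lemma 3.** *If $\mathcal K\subset\mathcal H$ is compact, and both $\mathcal K$ and $\mathcal K^{-1}=\{K^{-1}:K\in\mathcal K\}$ are convex, then $\mathcal K$ is g-convex.*

*Proof.* The iteration (2), started in $\mathcal K$, remains in $\mathcal K$. ∎

Suppose also that the spectra of the matrices in $\mathcal K$ lie in $[R^{-1},R]$. Then $\{(\det K)^{-1/p}K:K\in\mathcal K\}$ is a compact g-convex subset of $\mathcal W$. The *estimator based on $\mathcal K$* uses the regularizer that is zero on this set and infinite elsewhere.

Step (4) then amounts to minimizing $\mathrm{Tr}\{(S_t+\alpha I)K\}$ over the cone generated by $\mathcal K$, subject to $\ln\det K\ge0$. This is a convex program. By Lemma 1, the number of steps needed to minimize $\mathcal L_\alpha/p$ to a given accuracy is bounded independently of $p$, $n$ and the sample.

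### A. Banded precision matrices

For $0<\mu\le1$, let
$$\mathcal T_\mu=\big\{K:\ R^{-1}I\le K\le RI,\ \ [K_{jl}\cosh\mu(j-l)]_{j,l}\ge0\big\}.$$
Its elements are positive semidefinite matrices multiplied entrywise by a hyperbolic secant taper.

**Theorem 3.** *The set $\mathcal T_\mu$ is convex and g-convex. It contains every $K\in\mathcal S_R$ of bandwidth $b\le1/(\mu R)$. If $K_0\in\mathcal T_\mu$ and Condition 2 holds, then with high probability the estimator based on $\mathcal T_\mu$ satisfies*
$$p^{-1}\|\hat K-K_0\|^2\le C\{\mu^{-1}\lambda^2\ln(e/\lambda)+\alpha^2+\varepsilon\}.$$

*Proof.* With $M=\mathrm{diag}(e^{2\mu j})$, the taper condition is equivalent by congruence to $MK+KM\ge0$. Multiplying by $K^{-1}$ on both sides shows that it is invariant under inversion, a known property of Lyapunov cones [28]. So Lemma 3 applies.

If $K\in\mathcal S_R$ has bandwidth $b$, the factors $\cosh\mu(j-l)$ change it by at most $R(\cosh\mu b-1)\le R^{-1}$ in spectral norm. This gives the second claim.

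The entries of $D=\hat K-K_0$ satisfy $|D_{jl}|\le Ce^{-\mu|j-l|}$. Splitting them at $|j-l|=w:=\mu^{-1}\ln(e/\lambda)$ gives
$$\|D\|_1\le\sqrt{3wp}\,\|D\|+Cp\lambda/\mu .$$
The bound follows from Lemma 2 and the inequality
$$\mathcal L(\hat K)-\mathcal L(K_0)\le\alpha\,\mathrm{Tr}(K_0-\hat K)\le\alpha\sqrt p\,\|\hat K-K_0\|. \tag{8}$$
∎

For $\mu=1/(bR)$, $\alpha\le\lambda$ and $\varepsilon=0$, the error is within logarithmic factors of the parametric order $b/n$.

### B. Unknown sparsity pattern

We first construct a suitable set near the identity. Put $\ell=2\ln(100p)$ and $\kappa=1+1/\ell$. For Hermitian $A$, let
$$w_{jl}=\{|(A-I)_{jl}|^2+e^{-2\ell}\}^{1/2},$$
and let $\Lambda(A)$ be the largest eigenvalue of the matrix $[w_{jl}^\kappa]$. Define $\mathcal B=\{A:\Lambda(A)\le1/(40\ell)\}$.

**Lemma 4.** *The set $\mathcal B$ is a compact subset of $\mathcal H$, and both $\mathcal B$ and $\mathcal B^{-1}$ are convex. It contains every Hermitian $A$ with $\|A-I\|_{\rm row}\le1/(80\ell)$. Every $A\in\mathcal B$ has $\|A\|_1\le2p$.*

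The proof is in the Appendix. We reach the whole of $\mathcal S_R$ by analytic continuation in the distance from the identity, an idea also used for composites [31].

We need the matrix Nevanlinna–Pick theorem [29] in the following form. Let $\zeta_i\in(-1,1)$ be distinct and let $A_i\in\mathcal H$, with $\zeta_0=0$ and $A_0=I$. There is an analytic $F$ on the unit disc with $F+F^H\ge0$ and $F(\zeta_i)=A_i$ if and only if
$$\Big[\frac{A_i+A_j}{1-\zeta_i\zeta_j}\Big]_{i,j}\ge0. \tag{9}$$
Any such $F$ satisfies $\|F(z)\|_{\rm op}\le(1+|z|)/(1-|z|)$.

Fix $m\ge1$ and put $\sigma=k(1-k)/(160\ell)$. Take $\zeta_i=i\sigma/m$ for $0\le i\le m$, and $\zeta_{m+1}=k$. Let $\mathcal K_m$ be the set of $K$ with $R^{-1}I\le K\le RI$ for which (9) holds with $A_0=I$, $A_{m+1}=K/R$ and some $A_1,\dots,A_m\in\mathcal B$. These are explicit convex constraints on $O(mp^2)$ variables.

**Theorem 4.** *The set $\mathcal K_m$ is convex and g-convex, and it contains $\mathcal S_R$. Let $\gamma=4k/(1+3k)<1$. If $K_0\in\mathcal S_R$ and Condition 2 holds, then with high probability the estimator based on $\mathcal K_m$ satisfies*
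$$p^{-1}\|\hat K-K_0\|^2\le C\{\gamma^m+(C\ell)^m\lambda+\alpha^2+\varepsilon\}.$$

*Proof.* Congruence by $\mathrm{diag}(A_i^{-1})$ shows that (9) is invariant under simultaneous inversion of the $A_i$. By Lemma 4, the feasible tuples $(A_1,\dots,A_m,K)$ form a compact convex set, and so do their inverses. Projecting onto the last component, we see that Lemma 3 applies.

For $K\in\mathcal S_R$, let $F(z)=I-(z/k)(I-K/R)$. By (1), $F+F^H\ge0$ on the disc, and $\|F(\zeta_i)-I\|_{\rm row}\le2\sigma$ for $i\le m$. So $F(\zeta_i)\in\mathcal B$ for $i\le m$. Since $F(k)=K/R$, we get $K\in\mathcal K_m$.

Now let $K\in\mathcal K_m$, and let $F$ interpolate a corresponding tuple. Put $\omega(z)=\prod_{i=0}^m(z-\zeta_i)$. Let $c_i$ be the values at $k$ of the Lagrange polynomials for $\zeta_0,\dots,\zeta_m$. Hermite's formula gives
$$\frac KR-\sum_{i=0}^mc_iA_i=\frac1{2\pi\mathrm i}\oint_{|z|=(1+k)/2}\frac{\omega(k)}{\omega(z)}\frac{F(z)}{z-k}\,dz .$$
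On the contour, $|z-\zeta_i|\ge(1+3k)/4$, while $|k-\zeta_i|\le k$. So the right side has spectral norm at most $C\gamma^m$. Furthermore,
$$\sum_{i=0}^m|c_i|\le\sum_{i=0}^m\frac{(m/\sigma)^m}{i!\,(m-i)!}\le(2e/\sigma)^m\le(C\ell)^m .$$

The normalizing factor $(\det K)^{-1/p}$ is at most $R$. Hence there is a Hermitian $K'$ with $\|\hat K-K'\|_{\rm op}\le C\gamma^m$ and $\|K'\|_1\le Cp(C\ell)^m$. Apply Lemma 2 with $D=K'-C\gamma^mI-K_0$, and use (8). ∎

For $\varepsilon=0$ and $\alpha\le\lambda$, a squared error per coordinate of $\eta\le1/2$ is thus reached with $m=O(\ln(1/\eta))$ and $n=\ell^{\,O(\ln(1/\eta))}$. For fixed $\eta$, this is polylogarithmic in $p$.

## VI. Conclusions

Regularized M-estimators of scatter can be geodesically convex, and hence unique for every sample, while exploiting an unknown sparsity pattern. The envelope penalty gives consistency whenever $\ln p=o(n)$, and the effect of outliers is bounded independently of the dimension. Explicit convex constraints give a near-parametric rate for banded matrices and polylogarithmic sample size for unknown patterns.

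The exponent $\theta(R)$ is below one and may be small when $R$ is large. We do not know whether some loss in the exponent is unavoidable for g-convex penalties, or whether the rate of Theorem 1 can be attained by a regularizer computable in polynomial time. The bounds concern Frobenius error only, and no claim is made about exact recovery of the pattern.

## Appendix

### Proof of Theorem 2

Let $\mathbb E_t$ denote conditional expectation on $\{0,1\}^h$ given the first $t$ bits, with $\mathbb E_\infty$ the identity. A nonnegative martingale for this filtration at most doubles in one step. The Haar function of an internal node equals $+1$ and $-1$ on the leaves below its two children, and $0$ elsewhere. Together with the constant, the Haar functions form an orthogonal basis.

We use the unconditionality of this basis for $\ell_q$-valued functions, which is Burkholder's inequality in vector-valued form [23, Sec. 4.2]. It states that for $1<q<\infty$ there is $\beta_q$, independent of $p$ and $h$, such that the projection onto any set of Haar functions has norm at most $\beta_q$ on $L^2(\ell_q)$.

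The variational formula and the series below are standard for composites [19]. Estimating the series in a norm other than $L^2$ goes back to Meyers [20], and the link between laminates and martingales appears in [21]. The next lemma is a Calderón–Zygmund decomposition, used in the spirit of [22].

**Lemma 5.** *Let $1<q<2$, $0<\tau\le1$ and $g:\{0,1\}^h\to\mathbb C^p$. By deleting some terms of the Haar expansion of each coordinate of $g$, possibly including the constant, one can obtain $\tilde g$ with*
$$\|g-\tilde g\|_{L^2(\ell_2)}\le C\tau^{1-q/2}\|g\|_{L^2(\ell_q)},\qquad\|\tilde g\|_{L^2(\ell_1)}\le C\tau^{1-q}\|g\|_{L^2(\ell_q)},$$
*where $C$ is absolute.*

*Proof.* First consider a function $a$ with $\|a\|_q\le1$ everywhere. Put $w_{j,t}=\mathbb E_t|a_j|^q$, so that $\sum_jw_{j,t}\le1$. Let $T_j=\min\{t:w_{j,t}>\tau^q\}$, with $\min\emptyset=\infty$. Set $\tilde a_j=a_j$ if $T_j=0$, and $\tilde a_j=a_j-\mathbb E_{T_j}a_j$ otherwise. This deletes Haar terms.

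Jensen's inequality and the doubling property give $|a_j-\tilde a_j|^q\le2\tau^q$ and $\mathbb E|a_j-\tilde a_j|^q\le\mathbb E|a_j|^q$. Hence
$$\mathbb E\|a-\tilde a\|_2^2\le2\tau^{2-q}. \tag{10}$$

Let $y_j=w_{j,T_j}1\{T_j<\infty\}$ and $Y=\sum_jy_j$. If $T_j=\infty$, then $\tilde a_j=0$. Otherwise $y_j>\tau^q$, and so
$$|\mathbb E_{T_j}a_j|\le y_j^{1/q}\le\tau^{1-q}y_j,\qquad|a_j|\le\tau+\tau^{1-q}|a_j|^q\le\tau^{1-q}(y_j+|a_j|^q).$$
Thus $\|\tilde a\|_1\le\tau^{1-q}(1+2Y)$. Optional stopping gives $\mathbb EY\le1$ and
$$\mathbb EY^2\le2\sum_j\mathbb E\Big[y_j\sum_ly_l1\{T_l\ge T_j\}\Big]\le2\sum_j\mathbb E\Big[y_j\sum_lw_{l,T_j}\Big]\le2 .$$
Therefore
$$\mathbb E\|\tilde a\|_1^2\le13\,\tau^{2-2q}. \tag{11}$$

For general $g\ne0$, normalize so that $\mathbb E\|g\|_q=1$. Put $s_0=0$ and $g^{(0)}=0$. For $i\ge1$, put $s_i=\min\{t:\mathbb E_t\|g\|_q>2^i\}$ and $g^{(i)}=\mathbb E_{s_i}g$. By doubling, $\|g^{(i)}\|_q\le2^{i+1}$.

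The functions $a^{(i)}=g^{(i+1)}-g^{(i)}$ sum to $g$ and use disjoint sets of its Haar terms. Each satisfies $\|a^{(i)}\|_q\le2^{i+3}1\{s_i<\infty\}$. Apply the first construction to $2^{-i-3}a^{(i)}$ on each subtree at whose root $s_i$ stops. Rescale the result to get $\tilde a^{(i)}$, and let $\tilde g=\sum_i\tilde a^{(i)}$.

Let $M=\sum_i2^i1\{s_i<\infty\}$. Then $M\le2\max_t\mathbb E_t\|g\|_q$, so Doob's inequality gives $\mathbb EM^2\le16\,\mathbb E\|g\|_q^2$. By orthogonality and (10), $\mathbb E\|g-\tilde g\|_2^2\le C\tau^{2-q}\mathbb EM^2$. This is the first bound.

The variable $b_i=\|\tilde a^{(i)}\|_1$ is determined at time $s_{i+1}$. By (11), $\mathbb E_{s_i}b_i^2\le A^24^i1\{s_i<\infty\}$, where $A=8\sqrt{13}\,\tau^{1-q}$. Let $b=\sum_ib_i$. Conditioning each product $b_ib_l$, $i<l$, at time $s_l$ gives
$$\mathbb Eb^2\le A^2\,\mathbb EM^2+2A\,\mathbb E[bM].$$
By the Cauchy–Schwarz inequality, $\mathbb Eb^2\le9A^2\mathbb EM^2$. This gives the second bound. ∎

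*Reduction to arithmetic and harmonic means.* A *mixed tree* takes at each internal node either the arithmetic or the harmonic mean of the two children. In (2), every iterate after the initial pair uses $A_0$ and $B_0$ with equal weights. By induction on the depth, $G(\mathsf K)$ is therefore a limit of root values of mixed trees whose leaves have the same distribution as $\mathsf K$.

The quantities $\mathbb E\mathsf K$ and $\|\mathsf K-K_0\|_{(1)}$ depend only on that distribution, and the asserted bound confines $Q^+$ to a compact set. So it suffices to prove the theorem with $G(\mathsf K)$ replaced by the root value $K$ of a mixed tree.

*A formula for $Q$.* Let $\Gamma$ be the orthogonal projection onto the Haar functions of the harmonic nodes, acting entrywise. For $x\in\mathbb C^p$,
$$x^HKx=\min_{e=\Gamma e}\mathbb E\big[(x-e)^H\mathsf K(x-e)\big].$$
This follows by induction. At an arithmetic root, the problem splits over the two subtrees. At a harmonic root, one also minimizes over the coefficient $y$ of its Haar function, and
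$$\min_y\tfrac12\{(x-y)^HA(x-y)+(x+y)^HB(x+y)\}=2\,x^H(A^{-1}+B^{-1})^{-1}x .$$

Let $\Delta=\mathsf K-K_0$ and $N=\|\Delta\|_{(1)}$. The minimizer is $e=Vx$, where $V=\Gamma V$ and $\Gamma(\mathsf KV)=\Gamma\mathsf K=\Gamma\Delta$. With $J=\mathsf KV$ and $X=I-\mathsf K/R$, it follows that
$$Q=\mathbb E[J^H\mathsf K^{-1}J]\ge0,\qquad V=R^{-1}\sum_{j\ge0}(\Gamma X)^j\,\Gamma\Delta. \tag{12}$$

*Truncation.* Fix $q\in(1,2)$. By the triangle inequality for rows, left multiplication by a Hermitian $A$ increases $\|\cdot\|_{(q)}$ by a factor of at most $\|\,|A|\,\|_{\rm op}\le\|A\|_{\rm row}$. The same holds for $\|\cdot\|_{(1)}$. By (1), the map $F\mapsto\Gamma(XF)$ thus has norm at most $k$ for $\|\cdot\|_{(2)}$, and at most $2k\beta_q$ for $\|\cdot\|_{(q)}$.

Let $\nu\ge0$ be the smallest number with $4\beta_qk^{1+\nu}\le1$, and set
$$\theta=\frac{2-q}{q(1+\nu)},\qquad\eta=\lambda^{\theta/2},\qquad\tau=\lambda^{1/q}.$$
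Then $\tau^{1-q/2}=\eta^{1+\nu}$ and $\tau^{1-q}=\eta^{1+\nu}\lambda^{-1/2}$.

Let $m\ge1$ be the smallest integer with $k^m\le\eta$, and let $V_m$ be the sum of the first $m$ terms in (12). Put $W=J-\Delta$ and $W_m=(\mathrm{Id}-\Gamma)(\mathsf KV_m-\Delta)$. Then $\Gamma W=\Gamma W_m=0$ and $W-W_m=(\mathrm{Id}-\Gamma)\mathsf K(V-V_m)$. Since $\sum_{j<m}(2k\beta_q)^j\le2k^{-\nu(m-1)}\le2\eta^{-\nu}$, we have
$$\|V-V_m\|_{(2)}+\|W-W_m\|_{(2)}\le C\eta N,\qquad\|V_m\|_{(q)}+\|W_m\|_{(q)}\le C\eta^{-\nu}N .$$
Apply Lemma 5 to each row of $V_m$ and $W_m$. This gives $\tilde V$ and $\tilde W$ with $\Gamma\tilde W=0$ and
$$\|V-\tilde V\|_{(2)}+\|W-\tilde W\|_{(2)}\le C\eta N,\qquad\|\tilde V\|_{(1)}+\|\tilde W\|_{(1)}\le C\eta\lambda^{-1/2}N. \tag{13}$$

*Construction of $Q^+$.* Let $\tilde J=\Delta+\tilde W$ and $Z=\tilde J-\mathsf K\tilde V$. Note that $Z=\tilde W-W+\mathsf K(V-\tilde V)$ and that $\eta\lambda^{-1/2}\ge1$. By (13), $\|Z\|_{(2)}\le C\eta N$ and $\|Z\|_{(1)}\le C\eta\lambda^{-1/2}N$. Define
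$$Q^+=\mathbb E\big[\tilde V^H\mathsf K\tilde V+\tilde V^HZ+Z^H\tilde V+R\,Z^HZ\big].$$
For any $F_1$ and $F_2$, we have $\|\mathbb E[F_1^HF_2]\|_1\le\|F_1\|_{(1)}\|F_2\|_{(1)}$. Hence $\lambda\|Q^+\|_1\le C\eta^2N^2$.

Expanding $\tilde J=\mathsf K\tilde V+Z$ shows that
$$Q^+=\mathbb E\big[\tilde J^H\mathsf K^{-1}\tilde J+Z^H(RI-\mathsf K^{-1})Z\big].$$
The entries of $\tilde J-J=\tilde W-W$ lie in the kernel of $\Gamma$, and those of $\mathsf K^{-1}J=V$ lie in its range. The cross terms therefore vanish, and (12) gives
$$Q^+-Q=\mathbb E\big[(\tilde W-W)^H\mathsf K^{-1}(\tilde W-W)+Z^H(RI-\mathsf K^{-1})Z\big]\ge0 .$$
The trace of this matrix is at most $C\eta^2N^2$. Since $\eta^2=\lambda^\theta$, the inequality of the theorem follows.

Finally, $k\to0$ as $R\downarrow1$. Choosing $q=q(R)\downarrow1$ slowly enough that $4\beta_qk\le1$ gives $\nu=0$ and $\theta\to1$. ∎

### Proof of Lemma 2

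For $K\in\mathcal W$ and $z\ne0$, the ratio $z^HKz/z^HK_0z$ lies in $[R^{-4},R^4]$. Hence
$$|\rho(z^HKz)-\rho(z^HK_0z)|\le4\Psi p\ln R. \tag{14}$$
The replacements thus change $\mathcal L(K)-\mathcal L(K_0)$ by at most $C\varepsilon p$, and we may assume $\varepsilon=0$. By (14) and $\|K-K_0\|^2\le R^4p$, the claim is trivial if $\|D\|_1>p/\lambda$.

Put $x_i=\sqrt p\,\Sigma_0^{1/2}v_i$ and $w_i=\psi(r_i^2)/p$. The $w_i$ lie in $[0,\Psi]$ and have average at least $1/\Psi$. The function $\phi(t)=p\ln\max(1+t/p,R^{-4})$ is nondecreasing and $R^4$-Lipschitz, with $\phi(0)=0$. By convexity of $\rho(e^y)$,
$$\mathcal L(K)-\mathcal L(K_0)\ge\frac1n\sum_iw_i\,\phi\big(x_i^H(K-K_0)x_i\big)\ge\frac1n\sum_iw_i\,\phi(x_i^HDx_i). \tag{15}$$

*The mean.* In this proof, $\mathbb E$ refers to the sample. Write the eigenvalues of $\Sigma_0^{1/2}K\Sigma_0^{1/2}$ as $e^{y_j}$, so that $\sum_jy_j=0$ and $|y_j|\le4\ln R$. Let
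$$g(s)=p\,\mathbb E\ln\sum_j|v_{1j}|^2e^{sy_j}.$$
Then $g(0)=g'(0)=0$ and $g(1)=\mathbb E\phi(x_1^H(K-K_0)x_1)$.

The quantity $g''(s)/p$ is the expected variance of $y$ under probabilities proportional to $|v_{1j}|^2e^{sy_j}$. For $s\in[0,1]$, these probabilities are at least $R^{-8}|v_{1j}|^2$. So
$$g''(s)\ge R^{-8}g''(0)=R^{-8}\frac p{p+1}\|y\|^2,$$
and $g(1)\ge c\|K-K_0\|^2$. Since $\mathbb Ex_1x_1^H=\Sigma_0$ and $\phi$ is Lipschitz,
$$\mathbb E\phi(x_1^HDx_1)\ge c\|K-K_0\|^2-C\,\mathrm{Tr}(K-K_0-D). \tag{16}$$

*The fluctuation.* We follow the usual argument for Lipschitz losses [26]. Let $Z(t)$ be the supremum, over Hermitian $D$ with $\|D\|_1\le t$, of the absolute deviation of the last average in (15) from its mean. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction inequality [27, Lemma 6.3 and Theorem 4.12] give, for $s\ge2$,
$$\|Z(t)\|_{L^s}\le4\Psi R^4t\,\Big\|\max_{j,l}\Big|\frac1n\sum_i\epsilon_ix_{ij}\bar x_{il}\Big|\Big\|_{L^s}\le Ct\,p^{2/s}\Big(\sqrt{\frac sn}+\frac sn\Big).$$
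The last step is Bernstein's inequality. It applies because the coordinates of $x_i$ are sub-Gaussian with a constant depending only on $R$.

Taking $s=4\ln(np)$, Markov's inequality gives $Z(t)\le Ct\lambda$ except with probability $(np)^{-4}$. Apply this to $t=2^j\lambda$, $j=0,1,\dots$, until $t\ge p/\lambda$. There are at most $(np)^3$ such values. With high probability, the deviation is therefore at most $C\lambda(\|D\|_1+\lambda)$ whenever $\|D\|_1\le p/\lambda$. Together with (15) and (16), this proves the lemma. ∎

### Proof of Lemma 4

We have $\Lambda(A)=\max\sum_{j,l}y_jy_lw_{jl}^\kappa$ over nonnegative unit vectors $y$, so $\Lambda$ is convex. It is smooth because the Perron eigenvalue is simple.

Suppose that $\Lambda(A)<1/(30\ell)$. Then $e^{-\ell}\le w_{jl}\le1$, and hence
$$w_{jl}\le e\,w_{jl}^\kappa,\qquad w_{jl}^{2-\kappa}\le e^2w_{jl}^\kappa. \tag{17}$$
It follows that $\|\,|A-I|\,\|_{\rm op}\le e\Lambda\le1/2$. This gives $A\in\mathcal H$ and $\|A\|_1\le2p$, and the Neumann series gives $\|\,|A^{-1}|\,\|_{\rm op}\le2$. In particular, $\mathcal B$ is a compact convex subset of $\mathcal H$.

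If $\|A-I\|_{\rm row}\le1/(80\ell)$, the row sums of $[w_{jl}^\kappa]$ are at most $1/(80\ell)+pe^{-\ell}\le1/(40\ell)$. So $A\in\mathcal B$.

It remains to show that $\mathcal B^{-1}$ is convex. Let $A(t)$ be a path whose inverse is affine in $t$, so that $\ddot A=2\dot AA^{-1}\dot A$. At a point where $\Lambda<1/(30\ell)$, let $y$ be the unit Perron vector and put
$$T=\sum_{j,l}y_jy_l\,w_{jl}^{\kappa-2}|\dot A_{jl}|^2 .$$
As a function of $A_{jl}\in\mathbb C\cong\mathbb R^2$, the entry $w_{jl}^\kappa$ has Hessian at least $\kappa(\kappa-1)w_{jl}^{\kappa-2}$ and gradient of length at most $\kappa$. Therefore
$$\ddot\Lambda\ge\frac\kappa\ell T-\kappa\sum_{j,l}y_jy_l|\ddot A_{jl}|\ge\frac\kappa\ell T-4\kappa\,\big\||\dot A|y\big\|^2 .$$
By the Cauchy–Schwarz inequality, (17) and the eigenvector equation,
$$\big\||\dot A|y\big\|^2\le\sum_j\Big(\sum_lw_{jl}^{2-\kappa}y_l\Big)\Big(\sum_lw_{jl}^{\kappa-2}|\dot A_{jl}|^2y_l\Big)\le e^2\Lambda T .$$
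Since $4e^2<30$, we get $\ddot\Lambda\ge0$.

Thus $K\mapsto\Lambda(K^{-1})$ is convex on a ball around each point of $\mathcal B^{-1}$, and $\mathcal B^{-1}$ is locally convex. It is also compact and connected. By the Tietze–Nakajima theorem [30], a closed, connected and locally convex subset of a Euclidean space is convex. ∎
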